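# Sharp Contamination Allowances for Every Monotone Shared-Target Score

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who scores many randomized releases on one target sample must discount the credit that invalid releases earn by chance. ProxyGuard supplies a Markov allowance and a bounded-difference allowance for this purpose, and leaves sharper bounds and ramp selection open. We determine the smallest valid allowance in the large-target limit, up to a universal constant, for every monotone score and every level $\alpha\le0.1$. Two explicit mechanisms give the lower bound: independent clusters, and releases sharing one common factor. A dimension-free Gaussian inequality shows that no mechanism is worse by more than a constant. Markov's factor $1/\alpha$ is unavoidable for hard scores and disappears entirely for some staircase scores. For ramps with moderate slack we find the exact limit, which does not depend on the number of requirements.

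## 1 Introduction

A group wants to certify that its synthetic-data generator usually produces adequate releases. It can draw many releases, but it has only one sealed target sample. A lucky sample can flatter many inadequate releases at once, and further draws do not average this error away.

Mahato and Dhungana [1] address this in ProxyGuard by subtracting a *contamination allowance* from the mean release score. Their basic allowance is $\kappa/\alpha$, where $\kappa$ bounds the expected score of an invalid release. They show that it is optimal if contamination can be any bounded variable with mean at most $\kappa$. Actual contamination is more constrained, because it is built from sample means of the same independent records. They use this structure to obtain a second allowance for ramp scores, and list sharper sensitivity bounds and ramp selection as open. We ask how small an allowance can be once all of this structure is used.

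**Contributions.** **First,** we construct two mechanisms that force an explicit lower bound on the allowance of every monotone score. **Second,** we prove a matching upper bound. It identifies, within universal constants, the worst-case quantile of an average of identically distributed nonnegative variables over all Gaussian copulas and all dimensions. **Third,** we compute the exact limiting allowance for ramps with moderate slack and derive a rule for choosing the slack.

## 2 Related work

With only marginal information, sharp aggregation bounds are classical [2, 3]. The worst-case quantile of a large average then approaches the expected shortfall [4]. Under Gaussian dependence, particular procedures have been studied, including Cauchy combination [5, 6] and Benjamini–Hochberg. Ota [6] and Lei [7] exhibit error inflation in one-factor models, and our second mechanism realizes such a model.

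Two dimension-free results are closest to ours. Wei [8] proves a maximal inequality for hinge functions of Gaussian log $p$-values. We borrow the exponential parametrization and the use of symmetric convex sections from that work. For a fixed score, that inequality gives an allowance of order mean$/\alpha$.

Gozlan, Madiman, Roberto and Samson [9], who also credit van Handel, use Ehrhard's inequality [10] to gain a factor $\sqrt{\log(1/\alpha)}$ for log-convex functions. This sharpens a case of the Eldan–Lee–Lehec theorem [11, 12]. Our Theorem 6 and Lemma 9 adapt their argument.

A general monotone score has no convexity, and its true gain over mean$/\alpha$ ranges from a constant to order $1/\alpha$. To our knowledge, no earlier result determines that gain for every score.

## 3 What it means for an allowance to be sharp

### 3.1 Releases and scores

A mechanism draws a release $Q$ independently of i.i.d. target records $Z=(Z_1,\dots,Z_n)$. Requirement $j\le J$ has a loss in $[0,1]$, with mean $\mu_{Q,j}$, sample mean $\bar X_{Q,j}$ and fixed limit $\tau_j\in(0,1)$. Write $A(Q)=1$ if $\mu_{Q,j}<\tau_j$ for every $j$, and $A(Q)=0$ otherwise. Reliability is $\eta=\mathbb E A(Q)$. The standardized margin is
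$$Y_{Q,j}=\frac{\sqrt n\,(\tau_j-\bar X_{Q,j})}{\sqrt{\tau_j(1-\tau_j)}} .$$

A *score* is a right-continuous nondecreasing function $S:\mathbb R\to[0,1]$ that is constant on $(-\infty,0]$ and equals one for large arguments. The hard score $\mathbf 1\{y\ge t\}$ and the ramp $\min\{1,(y-s)_+/h\}$ of [1] are examples, with slack measured in standard errors. The mean score and its contamination are
$$\pi(Z)=\mathbb E_Q\prod_jS(Y_{Q,j}),\qquad 
\beta(Z)=\mathbb E_Q\Big[(1-A(Q))\prod_jS(Y_{Q,j})\Big].$$

**Definition 1 (Sharp allowance).** Let $q_\alpha(V)=\inf\{a:\Pr(V>a)\le\alpha\}$. The sharp allowance $a_n(S,\alpha)$ is the supremum of $q_\alpha(\beta(Z))$ over all mechanisms, losses and target laws.

### 3.2 From an allowance to a certificate

**Proposition 2 (Best certificate based on the mean score).** Suppose $a=a_n(S,\alpha)<1$ and a release with zero losses scores one. Then $L(x)=[(x-a)/(1-a)]_+$ satisfies $\Pr\{L(\pi(Z))\le\eta\}\ge1-\alpha$ for every mechanism and target. It is the pointwise largest nondecreasing function $[0,1]\to[0,1]$ with this property.

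With finitely many releases, one replaces $\pi(Z)$ by a lower confidence bound and adds its error level, as in [1]. The proof is in Appendix A.

## 4 From two mechanisms to the sharp allowance

Let $g$ be standard normal, with density $\phi$ and upper tail $\bar\Phi=1-\Phi$. Throughout, $0<\alpha\le0.1$ and $\bar\Phi(z)=\alpha$. Define
$$\boxed{D(S,\alpha)=\mathbb ES(g)+\frac1\alpha\sup_{t\ge z}S(t)\bar\Phi(t)+\frac1{\alpha z}\sup_{t\ge z}\int_t^{t(1+1/z)}S(y)\phi(y)\,dy.}$$

### 4.1 Two obstructions

In both mechanisms, every release has mean exactly $\tau_1$ on the first requirement and zero loss on the others. Every release is therefore invalid. A target record contains independent Bernoulli$(\tau_1)$ variables $B_0,B_1,\dots$.

*Clusters.* The release $Q$ is uniform on $\{1,\dots,k\}$, and its loss is $B_Q$.

*One common factor.* The release $Q$ is uniform on $\{1,\dots,m\}$, with $m$ large. Each record also contains an independent coin with heads probability $\rho^2$. The loss is $B_0$ on heads and $B_Q$ on tails.

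With $t_k$ defined by $\Phi(t_k)^k=1-\alpha$, put
$$A^{\rm cl}=\sup_{k\ge1}\frac{S(t_k-)}k,\qquad 
A^{\rm fac}=\sup_{0\le\rho<1}\mathbb ES\big(\rho z+\sqrt{1-\rho^2}\,g\big).$$

**Theorem 3 (Lower bound for every score).**
$$\liminf_{n\to\infty}a_n(S,\alpha)\ \ge\ \max\{A^{\rm cl},A^{\rm fac}\}\ \ge\ D(S,\alpha)/25 .$$

The proof is in Appendix A.

### 4.2 No other obstruction

Let $a^{\rm G}(S,\alpha)$ be the supremum of $q_\alpha\big(m^{-1}\sum_{r\le m}S(Y_r)\big)$ over all $m$ and all centered Gaussian vectors with unit variances.

**Theorem 4 (Worst-case Gaussian dependence).** There is a universal constant $C$ such that, for every nondecreasing $S:\mathbb R\to[0,\infty)$ and every $\alpha\le0.1$,
$$D(S,\alpha)/25\ \le\ a^{\rm G}(S,\alpha)\ \le\ C\,D(S,\alpha).$$

**Corollary 5 (Sharp order of the allowance).** For every score and every number of requirements,
$$D(S,\alpha)/25\le\liminf_na_n(S,\alpha)\le\limsup_na_n(S,\alpha)\le2C\,D(S,\alpha).$$

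**Interpretation.** The first term of $D$ is the credit earned by many independent invalid releases. The second comes from one cluster having a rare, large fluctuation. The third comes from a common factor that moves all releases together. Such a factor inflates the tail fully only over a band of margins of relative width $1/z$. Theorem 4 says that no correlation matrix can exploit many bands at once, and that irregular scores create no further obstruction.

The proof is in Appendix B. For very smooth scores, Ehrhard's inequality confines the contribution of each release to one band. A variational argument then replaces an arbitrary score by successively smoother ones, with a summable loss.

### 4.3 Exact allowances for ramps

Let $x_\alpha>0$ solve $\mathbb E[g\mid g>x_\alpha]=z$. For $\alpha=0.025$, $z\approx1.960$ and $x_\alpha\approx1.525$.

**Theorem 6 (Ramp scores).** Let $S(y)=\min\{1,(y-s)_+/h\}$ with $s\ge0$ and $h>0$.

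(a) If $s\le x_\alpha$, then $\lim_na_n(S,\alpha)=\min\{1,(z-s)/h\}$.

(b) For every $s$, $\limsup_na_n(S,\alpha)\le \bar a:=\mathbb E(g-s)_+/\{h\bar\Phi(x_\alpha)\}$. As $s\to\infty$ with $h\ge1/s$,
$$\liminf_na_n(S,\alpha)\ge(1+o(1))\,\frac{\bar\Phi(x_\alpha)}{e\log\frac1{1-\alpha}}\;\bar a .$$

At $\alpha=0.025$ the fraction in (b) exceeds $0.92$. The proof is in Appendix A.

> **Consequence for ramp selection.** Take $J=1$ and fix the saturation point $t=s+h>z$. For $s\le x_\alpha$, the limiting allowance turns the certificate of Proposition 2 into
> $$\left[\frac{\mathbb E_Q\min\{t,\max\{s,Y_Q\}\}-z}{t-z}\right]_+.$$
> This is nondecreasing in $s$. When mechanism draws are plentiful, no slack below $x_\alpha$ standard errors is preferable to $x_\alpha$.

## 5 Worked examples

**Hard scores.** For a cutoff $t\ge z$, clusters and Markov's inequality give
$$\frac{\bar\Phi(t)}{\bar\Phi(t)+\log\frac1{1-\alpha}}\le\liminf_na_n\le\limsup_na_n\le\frac{\bar\Phi(t)}\alpha .$$
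At $\alpha=0.025$ the ratio of the two bounds tends to about $0.987$ as $t\to\infty$. The Chernoff ceiling of [1], which tends to $e^{-t^2/2}$, can be reduced to $\bar\Phi(t)$. Its factor $1/\alpha$ can hardly be improved.

**Staircases.** Take cutoffs $z\le u_1<\dots<u_N$ with $\bar\Phi(u_{i+1})\le\bar\Phi(u_i)/2$. Set
$$S(y)=\kappa\sum_{i\le N}\frac{\mathbf 1\{y\ge u_i\}}{\bar\Phi(u_i)},$$
where $\kappa$ makes the top value one. Let $N_*$ be the largest number of cutoffs in one band $[t,t(1+1/z)]$. Both Markov's inequality and expected shortfall give $N\kappa/\alpha$, whereas
$$D(S,\alpha)\asymp\kappa\Big(N+\frac1\alpha+\frac{N_*}{\alpha z}\Big).$$
Thus $\lfloor z\rfloor$ such steps, wherever they lie, cost only a constant times one step. If $u_i=z(1+2/z)^i$ and $N=\lceil1/\alpha\rceil$, the allowance has the order of the mean $N\kappa$, with no factor $1/\alpha$.

**A ramp.** The table evaluates the limiting formulas at $\alpha=0.025$, $\tau_j=1/2$, $s=1.5$ and $h=4$.

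| Allowance | Limit |
|---|---|
| Chernoff and Markov [1] | vacuous |
| Smooth concentration [1] | $0.721$ for $J=1$; vacuous for $J\ge2$ |
| Expected shortfall $\mathbb E[S(g)\mid g>z]$ | $0.209$ |
| Exact value (Theorem 6) | $0.115$ for every $J$ |

## 6 Limits of the claim

Theorem 4 holds in every dimension, but its upper constant is very large and is not meant for numerical use. Theorem 6 supplies usable constants for ramps.

The statements about $a_n$ are limits for a fixed standardized score. They constrain every finite-sample allowance in that regime, but the limiting values need not be valid at a given $n$. We do not treat fixed unstandardized slacks, block scores, or procedures that use more of the loss array than a mean score.

## 7 Conclusion

For every monotone score, independent clusters or one common factor are least favorable up to a universal constant. The resulting formula shows how far each shared-target allowance can be reduced. For ramps with moderate slack, a deterministic mechanism is exactly least favorable in the limit.

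## Appendix A. Proofs for certificates, lower bounds and ramps

We use three standard facts.

- The hazard $\nu=\phi/\bar\Phi$ satisfies $0<\nu'<1$, and $t\le\nu(t)\le t+1$ for $t\ge0$.
- **Ehrhard's inequality [10].** Suppose convex sets $A,B$ have standard Gaussian measure at least $\Phi(x)$ and $\Phi(y)$, and let $\theta\in[0,1]$. Then $\theta A+(1-\theta)B$ has measure at least $\Phi(\theta x+(1-\theta)y)$.
- Applied to sublevel sets, this shows that a finite convex function of a Gaussian vector has the law of $\psi(g)$ for a nondecreasing convex $\psi$ [9]. We call $\psi$ its *quantile map*.

**Proof of Proposition 2.** Assume $\eta<1$, and let $\beta'$ be the contamination of the mechanism conditioned on invalidity. Then $\pi\le\eta+(1-\eta)\beta'$ and $\Pr(\beta'>a)\le\alpha$. This gives coverage.

Now let $L'$ be nondecreasing with $L'(x)>L(x)$ for some $x$. Choose $\eta$ strictly between these values, so that $a'=(x-\eta)/(1-\eta)<a$. Conditioning on invalidity only increases contamination. Hence some mechanism with only invalid releases has $\Pr(\beta>a')>\alpha$. Mix it, with weight $1-\eta$, with a zero-loss release. The mixture has reliability $\eta$, and $\pi>x$ with probability above $\alpha$. Thus $L'$ fails to cover. ∎

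**Proof of Theorem 3.** For large $n$, the zero-loss requirements score one. In the cluster mechanism, the $k$ margins converge to independent standard normals. For $t<t_k$, their maximum exceeds $t$ with limiting probability above $\alpha$, and then $\beta\ge S(t)/k$. Hence $\liminf a_n\ge A^{\rm cl}$.

In the factor mechanism, distinct releases have loss correlation $\rho^2$. Let $n\to\infty$ and then $m\to\infty$. By the central limit theorem and the law of large numbers, $\beta$ converges in law to $\chi(g)$, where
$$\chi(x)=\mathbb ES(\rho x+\sqrt{1-\rho^2}\,g).$$
The function $\chi$ is continuous and nondecreasing, so $\Pr\{\chi(g)>a\}>\alpha$ whenever $a<\chi(z)$. Hence $\liminf a_n\ge A^{\rm fac}$.

It remains to bound the three terms of $D$. Taking $\rho=0$ gives $\mathbb ES(g)\le A^{\rm fac}$. For $t\ge z$, the least $k$ with $t_k>t$ satisfies
$$k\le1+\frac{\log\frac1{1-\alpha}}{\bar\Phi(t)}\le\frac{3\alpha}{\bar\Phi(t)}.$$
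So the second term is at most $3A^{\rm cl}$.

For $y>z$, the density of $N(\rho z,1-\rho^2)$ at $y$, divided by $\phi(y)$, is
$$R_\rho(y)=\frac{e^{(z^2-w^2)/2}}{\sqrt{1-\rho^2}},\qquad w=\frac{z-\rho y}{\sqrt{1-\rho^2}} .$$
As $\rho$ runs from $(z-1)/y$ to $z/y$, $w$ decreases from at least one to zero. On this range,
$$\Big|\frac{dw}{d\rho}\Big|=\frac{y-\rho z}{(1-\rho^2)^{3/2}}\le\frac y{\sqrt{1-\rho^2}} .$$
Thus $R_\rho(y)$ has integral at least $e^{z^2/2}/(2y)$ over this range.

Put $t'=t(1+1/z)$. For $y\in(t,t']$ the range lies in $[(z-1)/t',z/t]$, which has length $2/t'$. Integrating over this interval gives
$$\frac2{t'}A^{\rm fac}\ge\frac{e^{z^2/2}}{2t'}\int_t^{t'}S\phi .$$
Since $\phi(z)\le2z\alpha$, the third term of $D$ is at most $8\sqrt{2\pi}A^{\rm fac}\le21A^{\rm fac}$. ∎

The same Gaussian vectors prove the lower bound of Theorem 4. For unbounded $S$, truncate first and use monotone convergence.

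**Lemma 7 (Gaussian limit).** For every score and every $\alpha'<\alpha$, $\limsup_na_n(S,\alpha)\le a^{\rm G}(S,\alpha')$.

*Proof.* For an invalid release, select its first violated requirement $j$ and multiply that loss by $\tau_j/\mu_{Q,j}\le1$. Let $Y^*_Q\ge Y_{Q,j}$ be the resulting margin. For a valid release, put $Y^*_Q=0$. Then $\beta\le\mathbb E_QS(Y^*_Q)$. Each $Y^*_Q$ is a normalized sum of uniformly bounded, centered variables of variance at most one.

Let $\beta_m$ be the average of $S(Y^*_Q)$ over $m$ independent releases. Chebyshev's inequality gives $\Pr(\beta>\beta_m+\delta)\le1/(4m\delta^2)$.

Fix $m$ and $a>a^{\rm G}(S,\alpha')$. Take any sequence of targets and $m$-tuples of releases with $n\to\infty$. Along a subsequence the covariance matrices converge, so the margins converge to a centered Gaussian vector with variances at most one. Rescale its coordinates to unit variance, replacing any zero coordinate by a standard normal. This cannot decrease any score, because $S$ is constant on $(-\infty,0]$.

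The set $\{y:m^{-1}\sum S(y_r)\ge a\}$ is closed. The portmanteau theorem therefore gives $\limsup_n\sup\Pr(\beta_m\ge a)\le\alpha'$. Choose $m$ with $\alpha'+1/(4m\delta^2)<\alpha$. Then $a_n\le a+\delta$ for large $n$. ∎

Corollary 5 follows from Theorems 3 and 4, Lemma 7, and $D(S,\alpha/2)\le2D(S,\alpha)$.

**Proof of Theorem 6.** For a centered Gaussian vector with unit variances, $V_s=m^{-1}\sum(Y_r-s)_+$ is convex. Let $\psi\ge0$ be its quantile map. Jensen's inequality gives
$$\mathbb E(g-s)_+=\mathbb E\psi(g)\ge\bar\Phi(x_\alpha)\,\psi\big(\mathbb E[g\mid g>x_\alpha]\big)=\bar\Phi(x_\alpha)\,q_\alpha(V_s).$$
Hence $a^{\rm G}\le\bar a$.

Taking $s=x_\alpha$ gives $q_\alpha(V_{x_\alpha})\le z-x_\alpha$. For $s\le x_\alpha$ we have $V_s\le x_\alpha-s+V_{x_\alpha}$, so $a^{\rm G}\le(z-s)/h$. Lemma 7, with $\alpha'\uparrow\alpha$ and thus $x_{\alpha'}\downarrow x_\alpha$, proves both upper bounds.

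The lower bound in (a) is the cluster bound with $k=1$. For (b), choose $k$ with $t_k=s+(1+o(1))/s$. Then
$$S(t_k)\sim\frac1{sh},\qquad\frac1k\sim\frac{\bar\Phi(s)}{e\log\frac1{1-\alpha}},\qquad\mathbb E(g-s)_+\sim\frac{\bar\Phi(s)}s ,$$
and the cluster bound gives the claim. ∎

## Appendix B. Proof of the upper bound in Theorem 4

Markov's inequality gives $a^{\rm G}\le D/\alpha$. We may therefore assume that $z$ exceeds a large universal constant. The letter $C$ denotes universal constants that may change between lines. Write $Y_r=\langle v_r,G\rangle$, with unit vectors $v_r$ and $G$ standard Gaussian in $\mathbb R^d$, $d\ge2$.

### B.1 Levels and profiles

For $t\ge0$, put $\ell(t)=-\log(2\bar\Phi(t))$. Since $\ell'=\nu$, the function $\ell$ is convex and $\ell(t)\ge t^2/2$. It is log-concave because $\ell\ell''\le t\nu\le\nu^2$. Also
$$1\le t\ell'(t)/\ell(t)\le4\qquad(t\ge1).\tag{1}$$

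The *level* $U_r=\ell(|Y_r|)$ is standard exponential and is an even convex function of $G$. For nonnegative functions $\mathbf f=(f_1,\dots,f_m)$, define
$$F[\mathbf f]=\frac1m\sum_re^{U_r}f_r(U_r).$$
For any event $\mathcal E$,
$$\mathbb E\big[F[\mathbf f];\mathcal E\big]=\frac1m\sum_r\int_0^\infty f_r(x)\Pr(\mathcal E\mid U_r=x)\,dx.\tag{2}$$

A *profile* is an integrable function $f:\mathbb R\to[0,1]$ that vanishes below $z^2/5$. For $1\le p\le z^2/100$, let $\gamma_p$ be the density of $\xi=\Gamma-(p+1)$, where $\Gamma$ is Gamma with shape $p+1$ and scale one. Then $\mathbb E\xi=0$, $\mathbb E\xi^2\le2p$, and $f*\gamma_p$ vanishes below $z^2/10$. Moreover,
$$e^x(f*\gamma_p)(x)=c_p\int f(u)e^u\,(x-u+p+1)_+^p\,du$$
for a constant $c_p>0$. By Minkowski's inequality,
$$F[\mathbf f*\gamma_p]^{1/p}\ \text{is even and convex, and vanishes at }G=0.\tag{3}$$

A convex function of $G$ has no atom above its infimum, since the boundary of a convex set is null.

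If $f\ge0$ and $e^uf(u)$ is nondecreasing on $[x,x+2]$, then
$$f(x)\le13\,(f*\gamma_1)(x).\tag{4}$$
Indeed, for $p=1$ the event $\xi\le0$ has probability $1-3e^{-2}$, and on it $f(x-\xi)\ge e^{-2}f(x)$.

Call $f$ *light* if $\int_x^{x+x/z}f\le Cz$ for all $x>0$. If a profile $f$ is light, so is $f*\gamma_p$, with a larger constant. To check this, we may take $x\ge z^2/20$. When $\xi\le x/2$, the shifted interval is covered by two intervals of the form $[x',x'+x'/z]$. The other shifts contribute at most $(8p/x^2)(x/z)\le C$.

By (1), a light profile or its convolution with $\gamma_p$ has mass at most $Cz$ on every *band* $\ell([t,te^{1/z}])$.

### B.2 Three lemmas

Let $F$ be an even convex function of $G$ and let $v$ be a unit vector. Write $\Pr_t$ for probability given $\langle v,G\rangle=t$. Marginals of log-concave functions are log-concave [13]. Hence $t\mapsto\Pr_t(F\le\lambda)$ is even, log-concave and nonincreasing for $t\ge0$. In particular, $\Pr_0(F\le\lambda)\ge\Pr(F\le\lambda)$.

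**Lemma 8 (One transition per direction).** Let $\lambda_0<\lambda_1\le\lambda_2$ and $y>0$. Suppose $\Pr(F>\lambda_0)\le1/2$ and $\Pr(F>\lambda_1)\le\bar\Phi(y)$. Put $\theta=(\lambda_2-\lambda_0)/(\lambda_1-\lambda_0)$. Then some $T\in[0,\infty]$ satisfies
$$\Pr\nolimits_t(\lambda_1<F\le\lambda_2)\le
\begin{cases}\bar\Phi\big(y(1-t/T)\big),&0\le t<T,\\ \bar\Phi\big(y(t/(\theta T)-1)\big),&t>\theta T.\end{cases}$$

*Proof.* By Ehrhard's inequality on $v^\perp$, the set
$$\mathcal H=\{(\lambda,t,x):\Pr\nolimits_t(F\le\lambda)\ge\Phi(x)\}$$
is convex. It contains $(\lambda_0,0,0)$, $(\lambda_1,0,y)$ and $(\lambda_2,0,y)$. Let $T=\sup\{t\ge0:(\lambda_1,t,0)\in\mathcal H\}$. Interpolating between $(\lambda_1,0,y)$ and $(\lambda_1,T',0)$, with $T'\uparrow T$, proves the first bound.

Suppose $(\lambda_2,t,-x)\in\mathcal H$ with $x\ge0$. Interpolation with $(\lambda_2,0,y)$ puts $(\lambda_2,ty/(x+y),0)$ in $\mathcal H$. Interpolation with $(\lambda_0,0,0)$ then gives $ty/(x+y)\le\theta T$. Thus $x\ge y(t/(\theta T)-1)$, which proves the second bound. ∎

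**Lemma 9 (Tails persist).** Let $p\ge1$, $0<\varepsilon\le1$ and $K>0$. Suppose $F\ge0$, $F^{1/p}$ is convex, and $\Pr(F>K)\le\bar\Phi(\sqrt p)$. Then there are $K_-<K_+$, one of them equal to $K$, with $\log(K_+/K_-)=\varepsilon\sqrt p$ and
$$\int_{K_-}^{K_+}\Pr(F>x)\,dx\ \ge\ \varepsilon\sqrt p\;e^{-3\varepsilon^2}K\Pr(F>K).$$

*Proof.* Assume $\Pr(F>K)=\bar\Phi(y)>0$. The quantile map $\psi$ of $F^{1/p}$ has $\psi(y)\ge K^{1/p}$. Comparing a subgradient at $y$ with $K^{1/p}\nu(y)/p$ shows that
$$\psi(y+\delta)\ge K^{1/p}\big(1+\nu(y)\delta/p\big)$$
holds either for all $\delta\ge0$ or for all $\delta\le0$.

Take $u$ of that sign with $|u|\le\varepsilon\sqrt p$, and set $\delta=p(e^{u/p}-1)/\nu(y)$. Then $\nu(y)\delta\le u+u^2/p$. Since $\nu(y)^2\ge p$, also $\delta^2\le4u^2/p$. Using $\nu'<1$,
$$\Pr(F\ge Ke^u)\ge\bar\Phi(y+\delta)\ge\bar\Phi(y)e^{-\nu(y)\delta-\delta^2/2}\ge\bar\Phi(y)e^{-u-3\varepsilon^2}.$$
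Multiply by $Ke^u$ and integrate over $u$. ∎

The next lemma shows that smoothing a profile has little effect once one short interval has been filled in.

**Lemma 10 (Smoothing).** Let $F$ be even and convex with $\Pr(F>K)\le e^{-z^2/3}$. Put $k(x)=\Pr(F\le K\mid U_r=x)$, and let $0<\varepsilon\le1/64$. There is a possibly empty interval $\mathcal I\subset[z^2/5,\infty)$, of length at most $4\varepsilon z$, such that
$$\Big|\int(b*\gamma_p-b)\,k\Big|\le11z\varepsilon^8$$
for every profile $b$ equal to one on $\mathcal I$ and every $1\le p\le z^2\varepsilon^{10}$.

*Proof.* The function $H=-\log k$ is nondecreasing and convex in $t=\ell^{-1}(x)$. Since $\ell$ is log-concave, $t$ is convex in $\log x$. Hence $xH'(x)$ is nondecreasing. Here $H'$ is the right derivative, taken to be infinite once $k$ vanishes to the right.

Put $B=z\varepsilon^2$ and $x_0=\inf\{x\ge z:H'(x)\ge1/B\}$. If $x_0$ is finite, then for $u>0$,
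$$k(x_0+u)\le(1+u/x_0)^{-x_0/B}\le\omega(u):=(1+u/z)^{-1/\varepsilon^2}.$$
Thus $1-k(x_0+1)\ge1/(z+1)$. Monotonicity of $k$ also gives $1-k(x)\le e^x\Pr(F>K)$, so $x_0>z^2/4$. Set $\mathcal I=[x_0-2\varepsilon z,x_0+2\varepsilon z]$. If $x_0=\infty$, take $\mathcal I$ empty and omit the terms involving $x_0$ below.

Define the continuous function
$$\bar k(x)=\begin{cases}k(z),&x\le z,\\ k(x),&z<x<x_0,\\ k(x_0-)\,\omega(x-x_0),&x\ge x_0.\end{cases}$$
It satisfies $-1/B\le\bar k'\le0$. On $(z,x_0)$ we have $dH'\ge-H'dx/x\ge-H'dx/B$, and so
$$d\bar k'=(H'^2dx-dH')\,k\le\frac2B|k'|\,dx .$$
The positive variation of $\bar k'$ is therefore at most $2/B$ before $x_0$, $1/B$ at $x_0$, and $1/B$ afterwards. Its total variation is at most $9/B$. As $\mathbb E\xi=0$, Taylor's formula gives
$$\Big|\int(b*\gamma_p-b)\bar k\Big|\le\|\mathbb E\bar k(\cdot+\xi)-\bar k\|_1\le\frac{\mathbb E\xi^2}2\cdot\frac9B\le9z\varepsilon^8 .$$

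It remains to replace $\bar k$ by $k$. The factor $b*\gamma_p-b$ vanishes below $z$, and $|k-\bar k|\le\omega(u)$ at $x_0+u$. For $0\le u\le\varepsilon z$,
$$|b*\gamma_p-b|(x_0+u)\le\Pr(|\xi|>\varepsilon z)\le2\varepsilon^8.$$
Larger $u$ contribute at most $\int_{\varepsilon z}^\infty\omega\le2z\varepsilon^2e^{-1/(2\varepsilon)}\le z\varepsilon^8$. The total is at most $(10+2\varepsilon)z\varepsilon^8$. ∎

### B.3 Profiles of moderate total mass

**Proposition 11.** Let $f_1,\dots,f_m$ be light profiles with $\int f_r\le z^5$. Then
$$K\Pr(F[\mathbf f*\gamma_1]>K)\le C\qquad\text{for all }K\ge1/\alpha.$$

*Proof.* Set
$$\varepsilon_0=z^{-1/6},\qquad\varepsilon_{i+1}=\varepsilon_i^{5/6},\qquad p_i=z^2\varepsilon_i^{12},\qquad\sigma_i=\sum_{l<i}\varepsilon_l .$$
Stop at the first index $I$ with $\varepsilon_I>1/64$. Then $p_0=1$ and $2^{-72}z^2\le p_I\le z^2/100$. For $i<I$ we have $\varepsilon_i\le\varepsilon_{i+1}/2$, so $\sigma_I\le1/32$.

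Let $\mathcal B_i$ be the convex set of tuples of profiles $\mathbf b$ with $b_r\ge f_r$ and $\int(b_r-f_r)\le8\sigma_iz$ for every $r$. These profiles are light, with a constant independent of $i$. Put
$$W_i=\sup\big\{K\Pr(F[\mathbf b*\gamma_{p_i}]>K):\ \mathbf b\in\mathcal B_i,\ K\ge e^{-\sigma_iz}/\alpha\big\}.$$
We must bound $W_0$.

Every function $F$ below has mean at most $2z^5$. Every threshold $K,K_\pm,K'$ is at least $e^{z^2/2-2z}$. By Markov's inequality, the corresponding tail probabilities are at most $e^{-z^2/3}\le\bar\Phi(z/2)$, as the lemmas require.

*Step 1: $W_I\le C$.* Write $p=p_I$, $\Lambda=\sqrt p$ and $F=F[\mathbf b*\gamma_p]$. We first show that
$$\mathbb E[F;\,K'<F\le K'e^\Lambda]\le Cz\qquad(K'\ge e^{z^2/2-2z}).\tag{5}$$

Apply Lemma 8 to $F^{1/p}$ in direction $v_r$, with
$$y=z/2,\qquad\lambda_1=K'^{1/p},\qquad\lambda_0=\lambda_1/2,\qquad\lambda_2=e^{1/\Lambda}\lambda_1.$$
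The condition at $\lambda_0$ holds because $2^p\,\mathbb EF/K'\le1/2$. Also $\theta=2e^{1/\Lambda}-1\le e^{C/z}$.

Split the $r$th integral in (2) according to $t=\ell^{-1}(x)$.

- For $t\le T/e$, the conditional probability is at most $\bar\Phi(z/4)$ and the total mass is at most $2z^5$.
- For $0\le l\le z$, the band ending at $Te^{-l/z}$ has conditional probability at most $\bar\Phi(l/4)$.
- The interval $[T,\theta T]$ is covered by $C$ bands.
- For $l\ge0$, the band starting at $\theta Te^{l/z}$ has conditional probability at most $\bar\Phi(l/2)$.

Each band has mass at most $Cz$, so summation proves (5). If $T=\infty$, only the first case occurs. If $T=0$, the integral vanishes.

Now apply Lemma 9 with $\varepsilon=1$, and sum (5) over $K'=K_-e^{l\Lambda}$ for $l\ge0$:
$$\Lambda e^{-3}K\Pr(F>K)\le\mathbb E[\min\{F,K_+\};F>K_-]\le Cz\sum_{l\ge0}e^{-(l-1)_+\Lambda}\le Cz .$$
Since $z\le C\Lambda$, this gives $W_I\le C$.

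*Step 2: $W_i\le e^{3\varepsilon_i^2}(W_{i+1}+45\varepsilon_i)$ for $i<I$.* Write $\varepsilon=\varepsilon_i$, $p=z^2\varepsilon^{12}$ and $p'=p_{i+1}=z^2\varepsilon^{10}$. Fix $\mathbf b^0\in\mathcal B_i$ and an admissible $K$, and put $F^0=F[\mathbf b^0*\gamma_p]$.

By (3) and Lemma 9, there are $K_\pm\ge e^{-\sigma_{i+1}z}/\alpha$ with $\log(K_+/K_-)=z\varepsilon^7$ and
$$z\varepsilon^7e^{-3\varepsilon^2}K\Pr(F^0>K)\le\mathbb E\Psi(F^0),\qquad\Psi(x)=\min\{x,K_+\}-\min\{x,K_-\}.\tag{6}$$

Put $\Delta=45z\varepsilon^8$. Over $\mathbf s\in[0,1]^m$, $\mathbf b\in\mathcal B_i$ and $\mathbf b'\in\mathcal B_{i+1}$, maximize
$$\mathbb E\Psi(F)-\frac\Delta m\sum_rs_r,\qquad F=F\big[(s_r\,b_r*\gamma_p+(1-s_r)\,b'_r*\gamma_{p'})_{r\le m}\big].$$
A maximizer exists. The profile classes are weak-\* sequentially compact in $L^\infty$, weak-\* convergence gives pointwise convergence of the convolutions, and $\Psi$ is bounded and continuous. At the maximizer, $F$ is even and convex with $F(0)=0$, so it has no atom at $K_\pm$.

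Suppose some $s_r>0$. Let $k_\pm(x)=\Pr(F\le K_\pm\mid U_r=x)$ and $w=k_+-k_-\ge0$. Obtain $\hat b$ by raising $b_r$ to one on the two intervals that Lemma 10 assigns to $k_+$ and $k_-$. This adds mass at most $8\varepsilon z$, so $\hat b$ is an allowed $r$th coordinate in $\mathcal B_{i+1}$. Since $w\ge0$, four applications of Lemma 10 give
$$\int(\hat b*\gamma_{p'}-b_r*\gamma_p)\,w\ \ge\ \int(\hat b*\gamma_{p'}-\hat b*\gamma_p)\,w\ \ge\ -44z\varepsilon^8 .$$

Transfer weight $\delta\in(0,s_r)$ from $b_r*\gamma_p$ to $\hat b*\gamma_{p'}$. This is feasible because $\mathcal B_{i+1}$ is convex. By (2) and dominated convergence, the derivative of the objective at $\delta=0$ is at least $(\Delta-44z\varepsilon^8)/m>0$. This contradicts maximality.

Thus $\mathbf s=0$ at the maximizer. Comparison with $\mathbf s=(1,\dots,1)$ and $\mathbf b=\mathbf b^0$ yields
$$\mathbb E\Psi(F^0)-\Delta\le\int_{K_-}^{K_+}\Pr(F[\mathbf b'*\gamma_{p'}]>x)\,dx\le z\varepsilon^7W_{i+1}.$$
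Together with (6), this proves Step 2.

Since $\sum_{i<I}\varepsilon_i\le1/32$, the two steps give $W_0\le C$. ∎

### B.4 Arbitrary scores

Assume $0<D=D(S,\alpha)<\infty$, since the other cases are trivial. Define
$$f(x)=\frac{e^{-x}S(\ell^{-1}(x))}{2\alpha D}\,\mathbf 1\{x\ge\ell(z)\}.$$
The three terms of $D$ give, respectively,
$$\int f\le1/\alpha,\qquad f\le1,\qquad\int_x^{x+x/z}f\le z ,$$
where the last bound uses (1). So $f$ is a light profile that vanishes below $z^2/2$.

Let $\tilde f=f*\gamma_1$ and $F=F[(\tilde f,\dots,\tilde f)]$. By (4) and $S(z)\le D$,
$$\frac1m\sum_rS(Y_r)\le D+26\alpha D\,F .$$
It therefore suffices to show that $K=q_\alpha(F)$ is at most $C/\alpha$.

Suppose $K\ge26/\alpha$, so that $\mathbb EF\le K/26$. There is no atom at $K$, and hence $\Pr(F>K)=\alpha$. By Markov's inequality, the event $\mathcal E=\{K<F\le K/\alpha\}$ has probability at least $25\alpha/26$.

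Apply Lemma 8 in direction $v_r$ with $(\lambda_0,\lambda_1,\lambda_2)=(K/2,K,K/\alpha)$ and $y=z$. Then $\theta\le2/\alpha$. Since $\bar\Phi(z(1-\alpha))\le2\alpha$,
$$\Pr(\mathcal E\mid U_r=x)\le2\alpha\quad\text{for }x>0\text{ outside }\mathcal N_r=\ell\big([\alpha T_r,\,4T_r/\alpha]\big).$$
Here $\mathcal N_r$ is taken empty if $T_r\in\{0,\infty\}$.

Write $F=F^{\rm near}+F^{\rm far}$, where $F^{\rm near}=F[(\tilde f\mathbf 1_{\mathcal N_r})_r]$. By (2), $\mathbb E[F^{\rm far};\mathcal E]\le2\alpha\,\mathbb EF$. Hence $\Pr(\mathcal E,\,F^{\rm far}>K/2)\le4\alpha/26$, and
$$\Pr(F^{\rm near}>K/2)\ge\alpha/2 .$$

Put $f_r=\tilde f\,\mathbf 1_{\mathcal N_r+[0,2]}$. These are light profiles. Each $\mathcal N_r$ is covered by $Cz^3$ bands, so $\int f_r\le Cz^4\le z^5$. The function $e^x\tilde f(x)$ is nondecreasing, so (4) gives $F^{\rm near}\le13F[\mathbf f*\gamma_1]$.

Proposition 11 at the threshold $K/26\ge1/\alpha$ now gives $(K/26)(\alpha/2)\le C$. Thus $K\le C/\alpha$, which proves Theorem 4. ∎
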